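# A SHORT CONVERGENCE PROOF FOR THE THREE-TERM CONJUGATE GRADIENT ALGORITHM TTSCAL ON UNIFORMLY CONVEX FUNCTIONS, AND A COUNTEREXAMPLE FOR GENERAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Andrei stated two convergence theorems for the three-term conjugate gradient directions of his algorithm TTSCAL. Both assume a bounded level set, a Lipschitz gradient, descent directions and the standard Wolfe line search. The first concerns uniformly convex functions. We prove it under its original hypotheses by bounding each gradient by the two adjacent steps. The proof needs neither the Zoutendijk condition nor an auxiliary convergence theorem. The second concerns general functions with $y_k^Ts_k\ge\tau>0$. We show that it is false as stated, by a smooth example in two variables. It becomes true with the strong Wolfe line search, and then the hypothesis on $y_k^Ts_k$ can be weakened to $y_k^Ts_k\ge\mu\|s_k\|^2$, or dropped if Powell's restart test is used. The acceleration step of TTSCAL is not covered, here or in the original theorems.*

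**Keywords:** Unconstrained optimization, Three-term conjugate gradient algorithms, Wolfe line search, Global convergence, Counterexample

## 1. Introduction

Consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

with $f:R^n\to R$ continuously differentiable. The method of Andrei [2] is the iteration

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k,\qquad d_0=-g_0. \tag{1.3}$$

Here $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and the parameters $a_k,b_k$ come from a quadratic model of $f$. For fixed $0<\rho\le\sigma<1$, the step-length $\alpha_k>0$ obeys the standard Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho\,g_k^Ts_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma\,g_k^Td_k. \tag{1.5}$$

The strong Wolfe conditions are (1.4) together with

$$|g_{k+1}^Td_k|\le-\sigma\,g_k^Td_k. \tag{1.6}$$

Assuming a bounded level set, a Lipschitz gradient, descent directions and (1.4)–(1.5), the paper [2] makes two assertions:

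- **(A)** If $f$ is uniformly convex, then $\lim\|g_k\|=0$ [2, Theorem 4.1].
- **(B)** If $y_k^Ts_k\ge\tau>0$ for all $k\ge1$, then $\liminf\|g_k\|=0$ [2, Theorem 4.2].

The argument in [2], the only one we know for this method, derives a lower bound on $\alpha_k$ and the Zoutendijk condition. It then bounds $\|d_k\|$ and concludes by a quoted convergence criterion [2, Proposition 4.3]. A related subspace method is also analysed by bounding its directions in [1]. The criterion, in the form proved by Dai, Han, Liu, Sun, Yin and Yuan [5], concerns two-term directions and needs an upper bound on $g_{k+1}^Td_k$ such as (1.6). Neither feature is present in (A) or (B).

We prove (A) directly, with no added hypothesis, from the inequality

$$\|g_{k+1}\|\le K(\|s_k\|+\|s_{k+1}\|). \tag{1.7}$$

We cannot do the same for (B), because (B) is false. We give a counterexample and prove corrected versions under (1.6).

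Several ideas are borrowed. The closest earlier work is [5], where the recurrence for $d_{k+1}$ is multiplied by $g_{k+1}$ and the resulting slopes are controlled by the line search. We do this too, but compare the slopes with $y_k^Ts_k$, for which (1.5) suffices. Bounds on $\|d_k\|$ for uniformly convex functions are standard; see Dai and Liao [6] and Hager and Zhang [9]. Inequality (1.7) is a two-step form of the relative error condition of Attouch, Bolte and Svaiter [3]. Our result on restarts uses the argument of Gilbert and Nocedal [8] that slowly turning steps must leave a bounded set.

Counterexamples in which the iterates approach a polygon go back to Powell [13]; see also Dai [4] and Mascarenhas [11]. Recently Diao [7] gave one for the Hestenes–Stiefel method with arbitrary Wolfe constants, exact steps and an unbounded level set. Lucambio Pérez and Prudente [10] gave examples with standard Wolfe steps for two methods of vector optimization. Exact steps force $y_k^Ts_k\to0$, so refuting (B) requires steps that overshoot.

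Section 2 simplifies the parameters and Section 3 states the algorithm. Section 4 contains the convergence proofs, and Section 5 the counterexample.

## 2. The three-term parameters in closed form

Put

$$p_k=g_{k+1}^Ty_k,\qquad q_k=g_{k+1}^Ts_k,\qquad c_k=y_k^Ts_k,\qquad m_k=-g_k^Ts_k=c_k-q_k.$$

Suppose $c_k>0$, as is the case for a Wolfe step along a descent direction. With $\omega=1$, the value used in (A) and (B), the definitions [2, (2.7)–(2.12)] read

$$a_k=\frac{\eta_k(p_k-q_k)-\|y_k\|^2(\theta_k-p_k)}{\|y_k\|^4},\qquad b_k=\frac{c_k(\theta_k-p_k)-\|y_k\|^2(p_k-q_k)}{\|y_k\|^4},$$

where

$$\eta_k=\frac{2\|y_k\|^4}{c_k},\qquad \theta_k=p_k+\frac{p_k\|y_k\|^2}{c_k}-\frac{q_kc_k}{\|s_k\|^2}.$$

Let $t_k=c_k^2/(\|s_k\|^2\|y_k\|^2)\in(0,1]$. Then $\theta_k-p_k=\|y_k\|^2(p_k-t_kq_k)/c_k$, and substitution gives

$$a_k=\frac{p_k-(2-t_k)q_k}{c_k},\qquad b_k=\frac{(1-t_k)q_k}{\|y_k\|^2}. \tag{2.1}$$

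## 3. The algorithm

Assertions (A) and (B) concern the following iteration.

| | |
|---|---|
| Step 1. | Choose $x_0$ and set $d_0=-g_0$, $k=0$. |
| Step 2. | Stop if $g_k=0$. Otherwise take any $\alpha_k>0$ satisfying (1.4)–(1.5) and form $x_{k+1}$ by (1.2). |
| Step 3. | Form $d_{k+1}$ by (1.3) and (2.1), increase $k$ by one and return to Step 2. |

In the *restarted algorithm*, Step 3 sets $d_{k+1}=-g_{k+1}$ whenever Powell's test [12]

$$|g_{k+1}^Tg_k|>0.2\,\|g_{k+1}\|^2 \tag{3.1}$$

holds. The TTSCAL code uses this test and also an acceleration step, which we do not consider.

## 4. Convergence analysis

Throughout this section the run is infinite and, as in [2], we assume:

(i) *The level set $S=\{x:f(x)\le f(x_0)\}$ lies in a ball $\|x\|\le B$.*

(ii) *$\nabla f$ is Lipschitz continuous with constant $L$ on a neighbourhood $N$ of $S$.*

(iii) *$g_k^Td_k<0$ for every $k$, that is, $m_k>0$.*

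By (1.4) the iterates stay in the compact set $S$, and $\rho m_k\le f(x_k)-f(x_{k+1})$. Hence

$$\sum_k m_k<\infty. \tag{4.1}$$

Let $\kappa=1/(1-\sigma)$. Condition (1.5) says that $m_k\le\kappa c_k$. So $q_k=c_k-m_k$ is a difference of two numbers in $(0,\kappa c_k]$, and

$$-g_k^Td_k\le\kappa\,y_k^Td_k,\qquad |q_k|\le\kappa c_k. \tag{4.2}$$

**Proposition 4.1.** *Assume (i)–(iii) and let $\mu>0$. There is a constant $K$, depending only on $L,\mu,\sigma$, such that the algorithm satisfies (1.7) at every $k$ with $c_k\ge\mu\|s_k\|^2$.*

**Proof.** Write $g=g_{k+1}$, $d=d_{k+1}$, and omit the index $k$ elsewhere. Since $\mu\|s\|\le\|y\|\le L\|s\|$, formula (2.1) gives $\|as\|\le(L+2)\|g\|/\mu$ and $\|by\|\le\|g\|/\mu$. Thus $\|d\|\le C\|g\|$ with $C=1+(L+3)/\mu$.

The inner product of (1.3) with $g$ is

$$\|g\|^2=-g^Td+aq+bp.$$

By (2.1) and (4.2), the three terms on the right satisfy

$$\begin{aligned}
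-g^Td&\le\kappa\,y_{k+1}^Td\le\kappa LC\,\|s_{k+1}\|\,\|g\|,\\
aq&\le pq/c\le\kappa|p|\le\kappa L\,\|s\|\,\|g\|,\\
bp&\le\kappa c\,|p|/\|y\|^2\le\kappa\,\|s\|\,\|g\|.
\end{aligned}$$

Add these and divide by $\|g\|$. ■

For *uniformly convex functions* it remains only to see that the steps tend to zero.

**Theorem 4.1.** *Assume (i)–(iii), and that for some $\mu>0$*

$$(\nabla f(x)-\nabla f(z))^T(x-z)\ge\mu\|x-z\|^2\qquad\text{for all }x,z\in N. \tag{4.3}$$

*Then the algorithm with the standard Wolfe line search (1.4)–(1.5) satisfies $\sum_k\|g_k\|^2<\infty$. In particular, $\lim\|g_k\|=0$.*

**Proof.** Integrating (4.3) along a segment gives the usual inequality

$$f(z)\ge f(x)+\nabla f(x)^T(z-x)+\tfrac{\mu}{2}\|z-x\|^2,\qquad x,z\in S. \tag{4.4}$$

(The segment lies in $S$ even if $N$ is not convex. Otherwise take a maximal subinterval on which $f>f(x_0)$. Its ends lie in $S$, with slope $\ge0$ at the first and $\le0$ at the second, contrary to (4.3).)

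Since $f(x_{k+1})\le f(x_k)$, inequality (4.4) yields

$$\mu\|s_k\|^2\le2m_k. \tag{4.5}$$

So $\sum\|s_k\|^2<\infty$ by (4.1). By (4.3), Proposition 4.1 applies at every $k$, and (1.7) gives $\sum\|g_k\|^2<\infty$. ■

This completes the proof of (A).

**Remark 4.1.** The same inequalities give a linear rate. Let $E_k=f(x_k)-\min f$. By (4.4), (1.7), (4.5) and (1.4),

$$2\mu E_{k+2}\le2\mu E_{k+1}\le\|g_{k+1}\|^2\le M(E_k-E_{k+2}),\qquad M=\frac{4K^2}{\mu\rho}.$$

Hence $E_{k+2}\le\frac{M}{M+2\mu}E_k$.

For *general nonlinear functions*, the hypothesis of (B) works against its conclusion.

**Proposition 4.2.** *Assume (i)–(iii) and $c_k\ge\tau>0$ for all $k\ge1$. Then $\liminf\|g_k\|\ge\tau/(2B)$, and (1.6) fails for all large $k$.*

**Proof.** By (4.1), $m_k\to0$. Both claims follow from $\tau-m_k\le q_k\le2B\|g_{k+1}\|$, since (1.6) means $|q_k|\le\sigma m_k$. ■

Thus (B) is true with the strong Wolfe line search, but only because no infinite run then meets its hypotheses. The next theorem avoids this defect. Its part (a) contains the strong Wolfe version of (B), on taking $\mu=\tau/(4B^2)$.

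**Theorem 4.2.** *Assume (i)–(iii), and let the steps satisfy the strong Wolfe conditions (1.4) and (1.6).*

*(a) If the algorithm has $y_k^Ts_k\ge\mu\|s_k\|^2$ for some $\mu>0$ and all $k\ge1$, then $\sum_k\|g_k\|^2<\infty$.*

*(b) The restarted algorithm has $\liminf\|g_k\|=0$, with no further hypothesis on $y_k^Ts_k$.*

**Proof.** By (1.6), $|q_k|\le m_k$ and $0<c_k\le2m_k$.

(a) Inequality (4.5) holds for $k\ge1$, so (4.1) and (1.7) give the result as before.

(b) Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. If $d_k=-g_k$, then $\gamma\|s_k\|\le m_k\le\kappa L\|s_k\|^2$, and so $m_k\ge\gamma^2/(\kappa L)$. By (4.1) this happens only finitely often.

For large $k$ the test (3.1) therefore fails, which gives

$$p_k\ge0.8\|g_{k+1}\|^2\ge0.8\gamma^2,\qquad \|y_k\|\ge0.8\gamma,\qquad \|s_k\|\ge\delta:=0.8\gamma/L.$$

Since $q_k\to0$ and $c_k\to0$, formula (2.1) shows that $a_k\to+\infty$ and $b_ky_k\to0$. The gradients are bounded on $S$. Hence, with $u_k=s_k/\|s_k\|$,

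$$\frac{d_{k+1}}{a_k\|s_k\|}=u_k+o(1),\qquad\text{and so}\qquad u_{k+1}-u_k\to0.$$

Fix an integer $J>4B/\delta$. For large $k$ we have $u_k^Tu_{k+j}\ge1/2$ for $0\le j<J$. Then $2B\ge u_k^T(x_{k+J}-x_k)\ge J\delta/2>2B$, a contradiction. ■

## 5. A counterexample for general nonlinear functions

With standard Wolfe steps the hypotheses of (B) can all be met.

**Theorem 5.1.** *For any $0<\rho\le\sigma<1$ there are a function $f\in C^\infty(R^2)$, a number $\tau>0$ and an infinite run of the algorithm satisfying (i)–(iii) and (1.4)–(1.5), such that*

$$y_k^Ts_k\ge\tau\quad\text{and}\quad\|g_k\|=1\qquad\text{for all }k\ge1.$$

*The test (3.1) never holds along this run.*

**Proof.** We construct a closed polygon whose edges obey the recurrence with $m_k=0$. We then tilt the edges slightly downhill and fit $f$ to the result.

*1. The polygon.* Identify $R^2$ with the complex plane. For $k\ge1$, let $(\varphi_k,\nu_k)=(100^\circ,1)$ if $k$ is odd and $(95^\circ,-1)$ if $k$ is even. Define

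$$G_1=1,\qquad G_{k+1}=e^{i\nu_k\varphi_k}G_k,\qquad U_k=i\nu_kG_k.$$

Each pair $G_k,U_k$ is an orthonormal basis, and

$$G_{k+1}=\cos\varphi_k\,G_k+\sin\varphi_k\,U_k,\qquad U_{k+1}=\sin\varphi_k\,G_k-\cos\varphi_k\,U_k. \tag{5.1}$$

Also $G_{k+2}=wG_k$ and $U_{k+2}=wU_k$, where $w=e^{i\pi/36}$. Put

$$H_k=\frac{-4\cos\varphi_k}{(5-\cos\varphi_k)\sin\varphi_k}>0,\qquad v_k=\frac{H_kU_k+H_{k+1}U_{k+1}}{w-1}.$$

Then $v_{k+1}-v_k=H_kU_k$ and $v_{k+2}=wv_k$, so $v_k$ and $G_k$ have period 144. By (5.1),

$$|w-1|^2\|v_k\|^2=H_1^2+H_2^2-2H_1H_2\cos\varphi_k.$$

The odd and even vertices thus lie on two different circles of positive radius about the origin. It follows that $v_1,\dots,v_{144}$ are distinct.

*2. The recurrence on the polygon.* Let $D_k(s)$ be the direction (1.3), (2.1) computed from $g_k=G_k$, $g_{k+1}=G_{k+1}$ and $s_k=s$. For $s=hU_k$ with $h>0$ we have

$$p_k=\tfrac12\|y_k\|^2=1-\cos\varphi_k,\qquad q_k=c_k=h\sin\varphi_k,\qquad t_k=\tfrac12(1+\cos\varphi_k).$$

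Therefore

$$G_{k+1}^TD_k(hU_k)=-1+a_kq_k+b_kp_k=-\cos\varphi_k-\tfrac h4(5-\cos\varphi_k)\sin\varphi_k. \tag{5.2}$$

This vanishes at $h=H_k$, so $D_k(H_kU_k)$ is a multiple of $U_{k+1}$. To find the multiple, note that (2.1) gives

$$y_k^TD_k(H_kU_k)=-p_k+a_kc_k+b_k\|y_k\|^2=-q_k=-H_k\sin\varphi_k,$$

while $y_k^TU_{k+1}=-\sin\varphi_k$ by (5.1). Hence

$$D_k(H_kU_k)=H_kU_{k+1}. \tag{5.3}$$

*3. The iterates.* The function

$$F_k(h,\xi,\zeta)=(G_{k+1}+\zeta U_{k+1})^TD_k\big(h(U_k-\xi G_k)\big)$$

is smooth near $(H_k,0,0)$. At that point $F_k=0$ and $\partial F_k/\partial h\ne0$, by (5.2). Rotation invariance gives $F_{k+2}=F_k$, so only two functions are involved.

Let $\varepsilon>0$ be small. The implicit function theorem provides $h_k=H_k+O(\varepsilon^k)$ with $F_k(h_k,\varepsilon^k,\varepsilon^{k+1})=0$. Here and below, the constants in $O(\cdot)$ are independent of $k$ and $\varepsilon$. Set

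$$s_k=h_k(U_k-\varepsilon^kG_k)=H_kU_k+O(\varepsilon^k).$$

Both $D_k(s_k)$ and $s_{k+1}$ are orthogonal to $G_{k+1}+\varepsilon^{k+1}U_{k+1}$. Both have a positive component along $U_{k+1}$, the former by (5.3) and continuity. Thus

$$s_{k+1}\text{ is a positive multiple of }D_k(s_k),\qquad k\ge1. \tag{5.4}$$

For $k\ge1$ define

$$x_k=v_k+e_k,\qquad e_k=-\sum_{j\ge k}(s_j-H_jU_j)=O(\varepsilon^k),$$

so that $x_{k+1}-x_k=s_k$. Fix $T>0$ such that $v_0=v_1-TU_1$ is not a vertex, and put $x_0=v_0+e_1$. Then $s_0=TU_1$.

*4. The function.* Take disjoint closed discs centred at $v_0,\dots,v_{144}$, with radii independent of $\varepsilon$. A partition of unity gives $f\in C^\infty(R^2)$ equal to

- $G_k^T(x-v_k)$ on the disc about $v_k$, for $1\le k\le144$;
- $1-\varepsilon U_1^T(x-v_0)$ on the disc about $v_0$;
- $\|x\|^2$ outside a large disc.

Its level sets and its Hessian are bounded, so (i) and (ii) hold. For small $\varepsilon$, each $x_k$ is interior to the disc about $v_k$. Hence $g_0=-\varepsilon U_1$, and $g_k=G_k$ for $k\ge1$.

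*5. Verification.* The step $s_0$ is a positive multiple of $-g_0$, with $p_0=1$, $q_0=0$ and $m_0=c_0=\varepsilon T$. By (2.1), $d_1=-G_1+U_1/\varepsilon$, which is a positive multiple of $s_1$. Together with (5.4), this shows that (1.2)–(1.3) hold for all $k$ with $\alpha_k>0$. For $k\ge1$ we have $m_k=h_k\varepsilon^k>0$, so (iii) holds.

At $k=0$, condition (1.5) holds because $q_0=0$. Condition (1.4) holds because $f(x_1)-f(x_0)=-1+O(\varepsilon)$.

For $k\ge1$, use $e_{k+1}-e_k=s_k-H_kU_k$ and $G_k^TU_k=0$ to get

$$f(x_{k+1})-f(x_k)=G_k^T(e_{k+1}-e_k)+y_k^Te_{k+1}=-m_k+O(\varepsilon^{k+1})=-m_k\,(1+O(\varepsilon)).$$

Since $\rho<1$, this gives (1.4) for all $k$ once $\varepsilon$ is small. Moreover,

$$q_k=H_k\sin\varphi_k+O(\varepsilon)\ge\tau:=\tfrac12\min_{j=1,2}H_j\sin\varphi_j>0.$$

This gives (1.5), and also $y_k^Ts_k=q_k+m_k\ge\tau$.

Finally, $g_1^Tg_0=0$, and $|g_{k+1}^Tg_k|\le\sin10^\circ<0.2$ for $k\ge1$. So (3.1) never holds. ■

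The example also satisfies $y_k^Ts_k\ge\tau\|s_k\|^2/(4B^2)$ for $k\ge1$. Hence (1.6) cannot be replaced by (1.5) in either part of Theorem 4.2. The example uses the freedom, allowed in (B), to choose any Wolfe step. It says nothing about a particular line search code.

## 6. Conclusions

Assume a bounded level set, a Lipschitz gradient and descent directions. For uniformly convex functions, convergence of the unaccelerated TTSCAL iteration with standard Wolfe steps follows from one inner product, which bounds each gradient by the two adjacent steps. For general functions, standard Wolfe steps do not suffice, even when $y_k^Ts_k$ stays above a positive constant. Strong Wolfe steps do suffice, provided that $y_k^Ts_k\ge\mu\|s_k\|^2$ or that Powell's restart test is applied.

## R E F E R E N C E S

[1] Andrei, N., *An accelerated subspace minimization three-term conjugate gradient algorithm for unconstrained optimization*. Numerical Algorithms, **65** (2014), pp. 859–874.

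[2] Andrei, N., *A three-term descent conjugate gradient algorithm using the minimization of the two-parametric quadratic model for large-scale unconstrained optimization*. Annals of the Academy of Romanian Scientists, Series on Science and Technology of Information, **8**, No. 1 (2015).

[3] Attouch, H., Bolte, J., Svaiter, B.F., *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods*. Math. Programming, **137** (2013), pp. 91–129.

[4] Dai, Y.H., *Convergence properties of the BFGS algorithm*. SIAM J. Optim., **13** (2002), pp. 693–701.

[5] Dai, Y.H., Han, J., Liu, G., Sun, D., Yin, H., Yuan, Y., *Convergence properties of nonlinear conjugate gradient methods*. SIAM J. Optim., **10** (1999), pp. 345–358.

[6] Dai, Y.H., Liao, L.Z., *New conjugacy conditions and related nonlinear conjugate gradient methods*. Appl. Math. Optim., **43** (2001), pp. 87–101.

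[7] Diao, R., *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*. arXiv:2609.09686 (2026).

[8] Gilbert, J.C., Nocedal, J., *Global convergence properties of conjugate gradient methods for optimization*. SIAM J. Optim., **2** (1992), pp. 21–42.

[9] Hager, W.W., Zhang, H., *A new conjugate gradient method with guaranteed descent and an efficient line search*. SIAM J. Optim., **16** (2005), pp. 170–192.

[10] Lucambio Pérez, L.R., Prudente, L.F., *On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization*. arXiv:2611.37617 (2026).

[11] Mascarenhas, W.F., *The divergence of the BFGS and Gauss Newton methods*. arXiv:1309.7922 (2013).

[12] Powell, M.J.D., *Restart procedures for the conjugate gradient method*. Math. Programming, **12** (1977), pp. 241–254.

[13] Powell, M.J.D., *Nonconvex minimization calculations and the conjugate gradient method*. Lecture Notes in Mathematics, Vol. 1066, Springer, Berlin, 1984, pp. 122–141.
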